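# How Replicable Can Published Findings Be? Sharp Ceilings Under Monotone Selection and Specification Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of replicability from published $t$-ratios typically assume that selection depends only on the $t$-ratio, in a specified way, and that researchers do not search over specifications. This paper asks what can be learned without these assumptions. We require that $t$-ratios are normal before selection and that, for each true effect, a larger $t$-ratio is no less likely to be reported. This permits selection on unobservables and reporting the best of many correlated specifications. We derive a closed-form ceiling on the replication probability at each $p$-value. Under a mild regularity condition, every positive value below the ceiling is consistent with the data. If the published density is no higher at $t=2.46$ than just above $1.96$, a finding with $p=0.05$ replicates at the same sample size with probability at most $0.611$. This constant cannot be lowered to $0.610$. Two histogram counts give a finite-sample bound. A second sharp ceiling allows $p$-hacking aimed at the 5% threshold. There is no useful floor: an unbounded search over pure noise can reproduce any distribution of honest absolute $t$-ratios exactly.

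## 1. Introduction

Most published findings are never replicated. What is known about their replicability therefore comes largely from the distribution of published $t$-ratios, or *$t$-curve*. Vu and Faridani (2026) estimate *predictive power*, the probability that a finding with a given $p$-value is significant again, in the same direction, in a study of equal size. At $p=0.05$, their estimates for seven literatures lie between $0.10$ and $0.50$.

These estimates require a model of how results reach print. Publication must depend on the $t$-ratio alone, through a function of known form, and there must be no specification search. Yet editors know more than the $t$-ratio, and researchers choose among outcomes, samples and controls. Faridani (2026) shows that such behavior can leave no trace in the $t$-curve, so the model cannot be confirmed by testing it.

This paper asks what the $t$-curve reveals about replicability when the reporting process is unknown. We keep the normal approximation and replace the selection model with a shape restriction: holding the true effect fixed, a larger $t$-ratio is no less likely to be reported. We call this *monotone reporting*. It leaves the distribution of true effects free and lets selection depend on them in any way. It also holds when researchers report the best of many specifications, whatever their means and correlations.

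The main result determines what is identified. Let $g$ be the published $t$-curve and let $x$ be the $t$-ratio of a finding. Its predictive power is at most

$$
\bar r(x)=\sup_{z\in\mathbb R}\ \Phi(z-1.96)\ \inf_{y\ge x}\frac{g(y)\,\varphi(x-z)}{g(x)\,\varphi(y-z)}.
$$

Under a regularity condition that holds whenever the $p$-curve is nonincreasing, every value in $(0,\bar r(x))$ arises in some literature with exactly this $t$-curve. The formula requires neither deconvolution nor an estimate of publication bias. A simple consequence is

$$
\Pr(\text{replication}\mid p=0.05)\ \le\ 0.611\,\frac{g(2.46)}{g(1.96)},
$$

where $g(1.96)$ is the height just above the threshold. This inequality continues to hold when original standard errors are understated by factors of up to three, provided replications use valid ones.

The ceiling shows how far a conventional estimate can be wrong. Suppose the $t$-curve looks like that of an honest literature with log-concave true effects. Under monotone reporting, actual predictive power is then at most $\sqrt2$ times its conventional value. In the other direction there is no such protection. Every honest $t$-curve is also the $t$-curve of a literature in which all effects are zero and researchers report the best of a random, unbounded number of tests.

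We add two results. First, researchers who stop searching at significance can violate monotone reporting. We derive a second sharp ceiling that permits this behavior, as well as arbitrary conversion of insignificant results into significant ones. If the $t$-curve is nonincreasing above $1.96$, this ceiling is at most $0.637$ plus the relative size of the jump at the threshold. Second, under monotone reporting, we bound the number of findings that would replicate. The bound is valid in finite samples and allows correlated tests within articles and dependence on earlier articles.

**Related Literature.** The paper builds on work that estimates replicability from original studies (Brunner and Schimmack, 2020; van Zwet and Goodman, 2022; Vu and Faridani, 2026) and on the selection model of Andrews and Kasy (2019). The closest inferential result is Chen et al. (2026). They obtain nonparametric confidence intervals when publication probability is constant on a known set, as in Hung and Fithian (2020), and note that reporting the largest of several statistics violates this assumption. Cai, Pernoud and Xu (2026) allow $p$-hacking and obtain identification under normally distributed effects.

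The paper also relates to work on the limits of the $t$-curve (Ulrich and Miller, 2015; Elliott, Kudrin and Wüthrich, 2022, 2025). Faridani (2026) shows that it cannot bound exaggeration from above, and concentrates on detection. We find the exact bound in the remaining direction. Monotone selection is used by Copas and Jackson (2004) to bound meta-analytic bias given the share of unpublished studies, by Brodeur et al. (2016) to measure inflated statistics, and by Cao, Yi and Habiger (2026) to study false discovery estimates. To our knowledge, sharp bounds on replication probabilities under these conditions are new.

Section 2 derives the ceiling and Section 3 draws out its implications. Section 4 treats manipulation at the threshold, and Section 5 treats inference. Sections 6 and 7 give recommendations and conclude.

## 2. Theory

This section states the model, shows which practices it covers, and derives the ceiling. All proofs are in Appendix A.

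### 2.1 Setup

A published finding is a pair $(\hat z,z)$. Here $\hat z\ge0$ is its absolute $t$-ratio. The unobserved $z$ is the true effect for the reported specification, in standard-error units, signed so that positive values agree with the reported direction.

A replication runs the reported specification on new data with $\gamma^2>0$ times the original sample size. It succeeds, written $R=1$, if its $t$-ratio exceeds $c=1.96$ in the original direction. Given the finding, this has probability

$$
w(z)=\Phi(\gamma z-c).
$$

The same-size benchmark is $\gamma=1$.

**Assumption 1 (Monotone Reporting).** *Published findings have distribution*

$$
\varphi(y-z)\,s(y,z)\,\pi(dz)\,dy,\qquad y\ge0,\ z\in\mathbb R, \tag{1}
$$

*where $\pi$ is a probability distribution, $s(\cdot,z)\ge0$ is nondecreasing for each $z$, and $\int s(y,z)\,\pi(dz)<\infty$ for each $y$.*

Both $\pi$ and the reporting weight $s$ are unknown. Only ratios matter below, so (1) may have any finite total mass. We take $s(\cdot,z)$ to be right-continuous, which leaves (1) unchanged. The $t$-curve and predictive power are

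$$
g(y)=\int\varphi(y-z)s(y,z)\,\pi(dz),\qquad
r(x)=\frac{1}{g(x)}\int w(z)\varphi(x-z)s(x,z)\,\pi(dz). \tag{2}
$$

We consider only $x$ with $g(x)>0$. Both functions are right-continuous by dominated convergence, so $r(c)$ describes just-significant findings. A two-sided $p$-value corresponds to $x=\Phi^{-1}(1-p/2)$.

If $\pi$ is symmetric and $s$ does not depend on $z$, then $s$ cancels from $r(x)$. This is the invariance result of Vu and Faridani (2026, Theorem 1). In general, $s$ does not cancel.

### 2.2 Specification Search

A study has characteristics $\omega$ and a finite *menu* of $t$-ratios $T_1,\dots,T_k$. Given $\omega$, these are jointly normal with unit variances. The characteristics determine $k$, the means and the correlations, and may include anything else known about the study. A two-sided test appears on the menu twice, once with each sign, and only nonnegative entries are reported. We assume $\mathbb E[k]<\infty$.

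**Lemma 1.** *Suppose that, given $\omega$, the probability that entry $j$ is published is a nondecreasing function of $T_j$ and of the gaps $T_j-T_i$, $i\le k$. Then Assumption 1 holds.*

The condition says that a result is never hurt by being stronger, either absolutely or relative to the alternatives. It covers reporting the best specification, the best three, or the best after a handicap for plausibility. Each can be combined with an increasing publication rule that varies with the author, the topic or the true effect.

Assumption 1 also describes researchers who rerun a study until it clears a personal bar $b$. They have weight $\mathbf 1\{y\ge b\}/\Phi(z-b)$. Any nondecreasing weight is a mixture of such steps, so every distribution in (1) can be generated by some population of researchers.

### 2.3 The Replication Ceiling

Define

$$
\ell_x(y,z)=\frac{\varphi(y-z)}{\varphi(x-z)},\qquad
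\kappa_x(z)=\inf_{y\ge x}\frac{g(y)}{g(x)\,\ell_x(y,z)}.
$$

Suppose a share $q$ of the findings at $x$ have true effect $z$. Monotone reporting then forces a density of at least $q\,g(x)\ell_x(y,z)$ at each $y\ge x$. This must fit under the $t$-curve, so $q\le\kappa_x(z)$. The quantity $\kappa_x$ is a one-sided version of the maximal mixture share in Genovese and Wasserman (2004).

Call a right-continuous density $g$ *regular* if $g(y)/\varphi(y+b)$ is nondecreasing on $[0,\infty)$ for some $b\ge0$. With $b=0$, this says that the $p$-curve is nonincreasing. It holds in the model of Vu and Faridani whenever publication probability increases with $|t|$. It also holds under Assumption 1 whenever true effects are bounded below.

**Theorem 1 (Replication Ceiling).** *Define*

$$
\bar r(x)=\sup_{z\in\mathbb R}\ w(z)\,\kappa_x(z). \tag{3}
$$

*(a) Under Assumption 1, $0<r(x)\le\bar r(x)$.*

*(b) If $g$ is regular, every number in $(0,\bar r(x))$ equals $r(x)$ for some literature that satisfies Assumption 1 and has $t$-curve $g$.*

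The theorem reduces a search over all effect distributions and reporting rules to a search over one number. The reason is that power is log-concave in $z$, while $\ell_x(y,z)$ is log-linear. Any mix of effects can therefore be replaced by a single effect that yields as many successful replications and takes up no more room under the $t$-curve.

Three consequences are useful. First, taking one value $y=x+t$ in the infimum gives, for every $t>0$,

$$
\bar r(x)\le C_x(t)\,\frac{g(x+t)}{g(x)},\qquad
C_x(t)=e^{tx+t^2/2}\sup_z w(z)e^{-tz}. \tag{4}
$$

The resulting bound on $r(x)$ uses only the comparison $s(x+t,\cdot)\ge s(x,\cdot)$.

Second, the upper bound and its sharpness hold for any log-concave $w$ with values in $[0,1]$. This includes the probability that the reported sign is correct. It also includes replications whose true effect differs from the original by independent normal noise.

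Third, Tweedie's formula (Efron, 2011) becomes an inequality. If $g$ has a right derivative at $x$, then

$$
\mathbb E[z\mid\hat z=x]\le x+g'(x)/g(x). \tag{5}
$$

Shrinkage computed from the uncorrected $t$-curve is thus the least that is needed.

## 3. Results

### 3.1 Ceilings at Conventional Thresholds

**Corollary 1.** *Let $\gamma=1$.*

*(a) Under Assumption 1, $r(c)\le0.611\,g(c+\tfrac12)/g(c)$.*

*(b) Under Assumption 1, if $g(x+t)\le g(x)e^{-\beta t}$ for all $t\ge0$, then*

$$
r(x)\le\max_{u\ge0}\ \Phi(x-c-\beta+u)\,e^{-u^2/2}.
$$

*(c) Some literature satisfying Assumption 1 has a nonincreasing $t$-curve and $r(c)>0.610$. Some literature with no selection has a $t$-curve that is nonincreasing above $c$ and $r(c)>0.556$.*

Part (a) formalizes a simple observation. If just-significant findings were highly replicable, they would be unlucky draws from large effects. The ordinary draws from those effects would then appear further up the $t$-curve.

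The constructions behind Theorem 1(b) use effects of the wrong sign and possibly unbounded weights. Part (c) shows that excluding these features would gain little for the universal constant. Even ruling out selection altogether lowers it by less than $0.055$.

Table 1 evaluates part (b). The ceiling falls quickly as the $t$-curve steepens.

**Table 1. Replication Ceilings, by Rate of Decline of the $t$-Curve**

| Original $p$-value | $\beta=0$ | $\beta=0.5$ | $\beta=1$ |
|---|---|---|---|
| 0.05 | 0.61 (0.50) | 0.45 (0.36) | 0.31 (0.24) |
| 0.01 | 0.78 (0.67) | 0.65 (0.53) | 0.49 (0.39) |
| 0.005 | 0.84 (0.73) | 0.71 (0.60) | 0.56 (0.46) |

*Notes:* Entries are rounded values of the formula, not estimates from data. Parentheses give $\Phi((x-c-\beta)/\sqrt2)$, which is predictive power without selection under the improper effect density $e^{-\beta z}$.

Understated standard errors are another distortion that can be undetectable (Faridani, 2026). Part (a) tolerates a good deal of this.

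**Corollary 2.** *Let $\gamma=1$. Suppose each reported $t$-ratio is the valid one multiplied by a study-specific factor $\xi\in[1,3]$. Suppose the valid ratios satisfy Assumption 1 conditional on $\xi$, and replications use valid standard errors. Then Corollary 1(a) holds for the reported ratios.*

### 3.2 How Much Can Conventional Estimates Understate Replicability?

Suppose an analyst ignores selection above $x$ and fits the $t$-curve there with an effect density $\pi^\circ$. Let $r^\circ(x)$ be the implied predictive power, given by (2) with $\pi=\pi^\circ$ and constant $s$.

**Theorem 2.** *Suppose $g$ is proportional to $\pi^\circ*\varphi$ on $[x,\infty)$, and $\pi^\circ(z)e^{-\eta z^2/2}$ is log-concave for some $\eta<1$. Then*

$$
r^\circ(x)\le\bar r(x)\le\sqrt{1+\frac{\gamma^2}{1-\eta}}\ \,r^\circ(x).
$$

The shape restriction applies only to the fitted density. The actual effects remain unrestricted. For a log-concave fit and same-size replications, the factor is $\sqrt2$. A conventional value of $0.25$ then implies that actual predictive power is below $0.36$ under any monotone reporting process. Positive values of $\eta$ allow heavy-tailed fits.

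### 3.3 How Much Can They Overstate It?

**Theorem 3 (Pure Noise).** *Let $z$ have any distribution $\pi$, and let $T\mid z\sim N(z,1)$. Let $Z_1,Z_2,\dots$ be independent standard normals. There is a random positive integer $K$, independent of the $Z_j$, such that*

$$
\max_{j\le K}|Z_j|\ \overset{d}{=}\ |T|.
$$

Every finding in the literature on the left replicates with probability $0.025$. The two literatures remain indistinguishable after any common publication rule based on the absolute $t$-ratio. Hence an estimator that is consistent for predictive power in the honest model has the same limit when all effects are zero.

Ulrich and Miller (2015) show that search over null effects can produce a right-skewed $p$-curve. Faridani (2026) shows that search is undetectable when true effects are sufficiently smooth. Theorem 3 matches every honest $t$-curve exactly with no true effects at all.

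The required search is extensive: $\mathbb E[K]=\infty$ unless $\pi$ is concentrated at zero. Outside information about how much researchers can search, as in Chen (2021), could exclude it. The $t$-curve cannot.

## 4. Manipulation at the Threshold

A researcher who tries correlated specifications and stops at the first significant one creates extra results just above $c$. The reporting weight can then decline to the right of the threshold, and Theorem 1 does not apply. This section allows such behavior.

**Assumption 2 (Threshold Manipulation).** *The published literature is obtained from a base literature satisfying Assumption 1 by any combination of the following:*

1. *Insignificant findings are dropped, or replaced by findings with smaller $t$-ratios.*
2. *Arbitrary significant findings are added.*
3. *Significant findings are replaced by significant findings with smaller $t$-ratios. The mass of replaced findings whose base $t$-ratio lies in $(c,c+h]$ is $o(h)$ as $h\downarrow0$.*

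*Replacements and additions may have any true effects.*

The first two operations allow any conversion of an insignificant result into a significant one, including misreporting. The third allows researchers to stop before finding their best result.

**Lemma 2.** *Consider the menus of Section 2.2, with no two entries perfectly correlated except the two signs of one test. Suppose there are numbers $\sigma(\omega)\in[0,1]$ such that the following hold. If some entry is significant, the researcher reports a significant entry, chosen by any rule, and it is published with probability at least $\sigma(\omega)$. Otherwise she reports nothing, or an arbitrary significant finding, or any entry, and in the last case it is published with probability at most $\sigma(\omega)$. Then Assumption 2 holds.*

For normal menus, this includes both the threshold and the minimum approaches to $p$-hacking in Elliott, Kudrin and Wüthrich (2025).

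Suppose the published $t$-curve has positive, finite one-sided limits at $c$. Define

$$
\delta=1-\frac{g(c-)}{g(c+)},\qquad
\kappa^*(z)=\inf_{y>c}\frac{\int_c^y g(v)\,dv}{g(c+)\int_c^y\ell_c(v,z)\,dv}.
$$

The share $\delta$ is the jump measured by a caliper test (Gerber and Malhotra, 2008). The replicability of just-significant findings is

$$
r^+=\limsup_{h\downarrow0}\ \Pr(R=1\mid c<\hat z\le c+h).
$$

**Theorem 4 (Ceiling Under Manipulation).** *Under Assumption 2,*

$$
r^+\le\delta+\sup_z\ w(z)\min\{1-\delta,\ \kappa^*(z)\}. \tag{6}
$$

*If $g$ is regular, the right side is the supremum of $r^+$ over literatures that satisfy Assumption 2 and have $t$-curve $g$. For $\gamma=1$, (6) implies*

$$
r^+\le\delta+0.637\,\frac{\int_c^{c+1}g(v)\,dv}{g(c+)}. \tag{7}
$$

Manipulation changes the bound in two ways. Heights of the $t$-curve are replaced by areas, and the jump is counted as fully replicable. The comparison of a boundary density with the mass beyond it resembles the argument of Nazarov (2003) for Gaussian perimeter.

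Vu and Faridani estimate caliper ratios at $1.96$ of $1.03$ for randomized trials and $1.27$ for instrumental variables. These correspond to $\delta\approx0.03$ and $\delta\approx0.21$. Where almost no insignificant results are published, $\delta$ is close to one and the bound is uninformative. By sharpness, this cannot be avoided under Assumption 2. Manipulation aimed at other thresholds, such as 1% or 10%, is not covered in general.

## 5. Inference

We return to monotone reporting. Inequality (4) suggests comparing counts in two bins of a histogram. The resulting bound does not need a common distribution of true effects.

**Assumption 3.** *Studies $i=1,2,\dots$ each contribute at most $L$ published findings. Conditional on all earlier studies and their replication outcomes, the expected number of findings from study $i$ in $dy\times dz$ satisfies Assumption 1, with $\pi$ and $s$ allowed to depend on $i$ and on that history. Given the history and the study's findings, each finding replicates with probability $w(z)$.*

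Dependence within a study is unrestricted. Unpublished studies contribute no findings, so their number need not be known.

Fix a bin width $h>0$. Among the first $n$ studies, let $N_n(t)$ count findings with $t$-ratios in $(x+t,x+t+h]$. Let $S_n$ count the findings in $(x,x+h]$ whose replications would succeed. The counts $N_n(0)$ and $N_n(t)$ are observed, while $S_n$ is not.

**Theorem 5.** *Let Assumption 3 hold. Fix $t\ge h$, $\alpha\in(0,1)$ and $0<\varepsilon<1/C$, where $C=C_{x+h}(t)$.*

*(a) With probability at least $1-\alpha$, simultaneously for all $n$,*

$$
S_n\le U_n\equiv\frac{-N_n(t)\log(1-C\varepsilon)+L\log(1/\alpha)}{\log(1+\varepsilon)}.
$$

*(b) Suppose studies are independent and identically distributed with $t$-curve $g$. If $h\to0$, $nh\to\infty$ and $\varepsilon=(nh)^{-1/2}$, then*

$$
U_n/N_n(0)\ \overset{p}{\to}\ C_x(t)\,g(x+t)/g(x).
$$

*If $g/\varphi$ is log-convex on $[x,\infty)$, this limit equals $\bar r(x)$ for some $t>0$.*

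The log-convexity condition holds for every $t$-curve that looks honest above $x$. It is needed only for sharpness. To choose $t$ from the data, one can take the smallest bound over a fixed grid and divide $\alpha$ by the number of grid points. Bounding an unobserved count by an observed one through a supermartingale follows Katsevich and Ramdas (2020).

As a hypothetical example, take $\gamma=L=1$, $\alpha=0.05$ and $\varepsilon=0.1$. Suppose 1,000 findings lie in $(1.96,2.06]$ and 700 lie in $(2.46,2.56]$. With 95% confidence, at most 518 of the 1,000 would replicate.

## 6. Recommendations

**Recommendation 1.** *Report the ceiling alongside model-based estimates of predictive power.*

The gap between the two shows how much a finding of low replicability owes to the selection model. Where threshold manipulation is a concern, the bound in Theorem 4 should be reported too.

**Recommendation 2.** *Require evidence beyond the $t$-curve before concluding that a literature is highly replicable.*

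Theorem 3 shows that a high estimate may reflect search. Actual replications, preregistration or credible limits on the number of analyses are needed to exclude this explanation.

## 7. Conclusion

Under monotone reporting, the published $t$-curve places an explicit ceiling on replicability. For regular curves, it rules out no positive value below that ceiling. If the curve is nonincreasing above the threshold, a finding with $p=0.05$ fails a same-size replication at least 38% of the time, whatever the distribution of true effects. Conclusions of low replicability can therefore be supported under much weaker assumptions than those used to obtain them. Applying the bounds to data, and finding sharp bounds for averages over wide ranges of $p$-values, remain for future work.

## Appendix A. Proofs

The inverse Mills ratio $\lambda=\varphi/\Phi$ decreases from $\infty$ to $0$ and satisfies $-1<\lambda'<0$. Hence $-\gamma^2<(\log w)''<0$. For each $t>0$, the function $w(z)e^{-tz}$ therefore has a unique maximizer $a(t)$, which solves $(\log w)'(a)=t$. The map $t\mapsto a(t)$ is continuous and decreases from $+\infty$ to $-\infty$.

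We use two numerical values. The equations $\lambda(u)=1/2$ and $\lambda(u)=1/6$ have solutions $u\approx0.518$ and $u\approx1.385$, which give

$$
\sup_u\Phi(u)e^{-u/2}<0.5386,\qquad\sup_u\Phi(u)e^{-u/6}<0.729. \tag{8}
$$

**Lemma A.1 (Pooling).** *Let $Q$ be a distribution with a finite mean. Let $w:\mathbb R\to[0,1]$ be log-concave, with $r=\mathbb E_Q[w(z)]>0$. Put $\bar z=\mathbb E_Q[zw(z)]/r$ and $q=r/w(\bar z)$. Then, for all $x$ and $y$,*

$$
q\,\ell_x(y,\bar z)\le\mathbb E_Q[\ell_x(y,z)].
$$

*In particular, taking $y=x$ gives $q\le1$.*

*Proof.* The distribution $\tilde Q(dz)=w(z)Q(dz)/r$ has mean $\bar z$ and is concentrated on the interval $\{w>0\}$. Since $\log\ell_x(y,z)$ is affine in $z$, the function $\ell_x(y,z)/w(z)$ is log-convex on that interval, and hence convex. By Jensen's inequality,

$$
\mathbb E_Q[\ell_x(y,z)]\ge r\,\mathbb E_{\tilde Q}\!\left[\frac{\ell_x(y,z)}{w(z)}\right]\ge r\,\frac{\ell_x(y,\bar z)}{w(\bar z)}.\qquad\square
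$$

**Proof of Lemma 1.** We condition on Gaussian residuals, as in Lee et al. (2016) and Andrews, Kitagawa and McCloskey (2024). Fix $\omega$ and $j$, and let $\rho_{ij}$ be the correlation of $T_i$ and $T_j$. The vector with entries $W_i=T_i-\rho_{ij}T_j$ is independent of $T_j$, and

$$
T_j-T_i=(1-\rho_{ij})T_j-W_i.
$$

For fixed $W$, each gap is nondecreasing in $T_j$. Averaging over $W$, the probability $s_j(y,\omega)$ that entry $j$ is published given $T_j=y$ is nondecreasing in $y$.

Give pairs $(\omega,j)$ the distribution that weights all menu entries equally, which exists because $\mathbb E[k]<\infty$. Let $\pi$ be the resulting distribution of the mean $z_j$, and set $s(y,z)=\mathbb E[s_j(y,\omega)\mid z_j=z]$. Published findings then have distribution (1), up to a constant. $\square$

**Proof of Theorem 1.** *Part (a).* Positivity follows from $w>0$. Let $Q(dz)=\varphi(x-z)s(x,z)\pi(dz)/g(x)$. It has a finite mean because $z\varphi(x-z)$ is bounded. For $y\ge x$, monotonicity gives

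$$
\frac{g(y)}{g(x)}\ge\frac{1}{g(x)}\int\varphi(y-z)s(x,z)\,\pi(dz)=\mathbb E_Q[\ell_x(y,z)]. \tag{9}
$$

Lemma A.1 now gives $q\le\kappa_x(\bar z)$. Therefore $r(x)=q\,w(\bar z)\le\bar r(x)$.

For (5), apply Jensen's inequality to (9) with $y=x+t$. This gives

$$
t(\mathbb E_Q[z]-x)-t^2/2\le\log g(x+t)-\log g(x).
$$

Divide by $t$ and let $t\downarrow0$.

*Part (b).* Fix $z^*\in\mathbb R$ and $\varepsilon\in(0,1)$. Define

$$
G(y)=\frac{g(y)}{\varphi(y-z^*)},\qquad
\underline G(y)=\inf_{v\ge y}G(v),\qquad
H=G-(1-\varepsilon)\underline G.
$$

All three functions are right-continuous, $\underline G$ is nondecreasing, and $H\ge\varepsilon G$. By regularity, $G(y)e^{\Lambda y}$ is nondecreasing for $\Lambda=\max\{z^*+b,1\}$. Thus $G(v)\ge(1-\Lambda d)G(y)$ for $v\in[y,y+d]$.

We claim that

$$
H(y+d)\ge H(y)-\Lambda d\,G(y). \tag{10}
$$

If $\underline G(y)=\underline G(y+d)$, then $H(y+d)-H(y)=G(y+d)-G(y)$, and (10) follows. Otherwise $\underline G(y)=\inf_{[y,y+d]}G\ge(1-\Lambda d)G(y)$. In that case

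$$
H(y)\le[\varepsilon+(1-\varepsilon)\Lambda d]\,G(y),\qquad
H(y+d)\ge\varepsilon(1-\Lambda d)\,G(y),
$$

and subtracting gives (10).

Since $G\le H/\varepsilon$, (10) implies $H(y+d)\ge(1-\Lambda d/\varepsilon)H(y)$. Applying this along increasingly fine partitions shows that $H(y)e^{\Lambda y/\varepsilon}$ is nondecreasing.

Let $z_0=z^*-\Lambda/\varepsilon$. Let $\pi$ put mass one-half on each of $z^*$ and $z_0$, and set

$$
s(y,z^*)=2(1-\varepsilon)\underline G(y),\qquad
s(y,z_0)=2H(y)\,\frac{\varphi(y-z^*)}{\varphi(y-z_0)}.
$$

The second weight is a constant multiple of $H(y)e^{\Lambda y/\varepsilon}$, so both weights are nondecreasing. The $t$-curve is $[(1-\varepsilon)\underline G(y)+H(y)]\varphi(y-z^*)=g(y)$. The share of findings at $x$ with effect $z^*$ is

$$
(1-\varepsilon)\,\underline G(x)/G(x)=(1-\varepsilon)\,\kappa_x(z^*).
$$

Hence $r(x)\ge(1-\varepsilon)w(z^*)\kappa_x(z^*)$, which can be made arbitrarily close to $\bar r(x)$.

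For the lower end, let every effect equal $-B$, where $B\ge b$, and use the nondecreasing weight $g(y)/\varphi(y+B)$. Then $r(x)=w(-B)\to0$ as $B\to\infty$. Finally, a mixture of two literatures that satisfy Assumption 1 and have $t$-curve $g$ has the same two properties, and $r(x)$ is linear in the mixing weight. All intermediate values are therefore attained. $\square$

**Proof of Corollary 1.** *Part (a).* By (8), $C_c(1/2)=e^{1/8}\sup_u\Phi(u)e^{-u/2}<0.611$. Apply (4).

*Part (b).* Put $u=z-x+\beta$. Then

$$
\kappa_x(z)\le\inf_{t\ge0}e^{-tu+t^2/2}=e^{-\max(u,0)^2/2}.
$$

Since $w$ is increasing, the supremum of the resulting bound can be restricted to $u\ge0$.

*Part (c).* Let $g$ be continuous, constant on $[0,c+1]$, and proportional to $\varphi(y-c-1)$ thereafter. It is nonincreasing and regular with $b=0$. For $z=c+\frac12$, the infimum defining $\kappa_c(z)$ is attained at $y=z$. Thus $\bar r(c)\ge\Phi(1/2)e^{-1/8}>0.6102$, and Theorem 1(b) gives the first claim.

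For the second claim, let $z^*=c+1/c$. Put mass $A$ at zero and mass $B$ at each of $\pm z^*$, where $B\varphi(c-z^*)=c^2A\varphi(c)$. Without selection, for $y\ge c$,

$$
\tfrac12g'(y)\le-Ay\varphi(y)+B(z^*-y)\varphi(y-z^*).
$$

The right side is zero at $y=c$ and negative for $y\ge z^*$. On $[c,z^*)$, the ratio of its positive term to its negative term is proportional to $(z^*-y)e^{z^*y}/y$. This ratio is nonincreasing because $y(z^*-y)\le1$ there. Hence $g'\le0$ above $c$. Moreover,

$$
r(c)\ge\frac{\Phi(-c)+c^2\Phi(1/c)}{1+c^2+c^2e^{-2cz^*}}>0.556.\qquad\square
$$

**Proof of Corollary 2.** Fix $\xi$ and put $t=1/(2\xi)\in[1/6,1/2]$. Reported values $c$ and $c+\frac12$ correspond to valid ratios $2ct$ and $2ct+t$. By (4), the density of successfully replicating findings at reported value $c$ is at most $C_{2ct}(t)$ times the density at reported value $c+\frac12$. Now

$$
\log C_{2ct}(t)=(2c+\tfrac12)t^2-ct+\sup_u\{\log\Phi(u)-tu\}
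$$

is convex in $t$, so it is largest at an endpoint. By (8), $C_{2ct}(t)<0.611$ at $t=1/2$, and $C_{2ct}(t)<0.729\,e^{1/72-c/9}<0.6$ at $t=1/6$. Integrating over $\xi$ completes the proof. $\square$

**Proof of Theorem 2.** The ceiling depends only on ratios of $g$ on $[x,\infty)$. The first inequality is therefore Theorem 1(a) applied to the honest literature.

For the second, let $Q$ have density proportional to $\varphi(x-z)\pi^\circ(z)$, and let $Q_t(dz)\propto e^{tz}Q(dz)$. The density of $Q_t$ is proportional to $e^{tz-V(z)}$, where $V$ is $(1-\eta)$-strongly convex and may be taken lower semicontinuous. Its mode is unique, and is continuous and nondecreasing in $t$. Since $a(t)$ decreases continuously from $+\infty$ to $-\infty$, there is a $t>0$ at which the mode equals $a=a(t)$.

Because $g\propto\pi^\circ*\varphi$ on $[x,\infty)$, inequality (4) reads

$$
\bar r(x)\le w(a)e^{-ta}\,\mathbb E_Q[e^{tz}].
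$$

The curvature bound on $\log w$ gives $w(z)\ge w(a)\exp\{t(z-a)-\gamma^2(z-a)^2/2\}$. Integrating against $Q$ yields

$$
r^\circ(x)\ge\bar r(x)\,\mathbb E_{Q_t}\big[e^{-\gamma^2(z-a)^2/2}\big].
$$

The function $V(z)-tz-(1-\eta)(z-a)^2/2$ is convex and is minimized at $a$. The density of $|z-a|$ under $Q_t$ is thus $e^{-(1-\eta)v^2/2}$ times a nonincreasing function of $v\ge0$. Consequently, $|z-a|$ is stochastically smaller than the absolute value of a $N(0,1/(1-\eta))$ variable. The last expectation is therefore at least $(1+\gamma^2/(1-\eta))^{-1/2}$. $\square$

**Proof of Theorem 3.** Let $y(v)=\Phi^{-1}((1+v)/2)$ for $v\in[0,1)$. Since $y'=1/(2\varphi(y))$, induction gives

$$
y^{(n)}=\frac{P_n(y)}{(2\varphi(y))^n},\qquad P_1=1,\qquad P_{n+1}(y)=P_n'(y)+nyP_n(y).
$$

Each $P_n$ has nonnegative coefficients, so $y$ and all its derivatives are nonnegative on $[0,1)$. By Bernstein's theorem, such a function is the sum on $[0,1)$ of a power series with nonnegative coefficients (Feller, 1971, Section VII.2).

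The variable $2\Phi(|T|)-1$ has density

$$
f(v)=\int e^{-z^2/2}\cosh\big(z\,y(v)\big)\,\pi(dz).
$$

Expand the hyperbolic cosine and substitute the series for $y$. All terms are nonnegative, so Tonelli's theorem gives $f(v)=\sum_{k\ge1}b_kv^{k-1}$ with $b_k\ge0$. Integration gives $\sum_kb_k/k=1$.

Set $\Pr(K=k)=b_k/k$. The variables $2\Phi(|Z_j|)-1$ are independent uniforms, and the maximum of $k$ of them has density $kv^{k-1}$. The maximum of $K$ of them therefore has density $f$. Finally, $\mathbb E[K]=\sum_kb_k=f(1-)$, which is infinite unless $\pi$ is concentrated at zero. $\square$

**Proof of Lemma 2.** Draw an independent uniform $U$ for each study, and publish a report when $U$ is below its publication probability. Let the base literature contain the largest menu entry whenever it is nonnegative and $U\le\sigma(\omega)$. It satisfies Assumption 1 by Lemma 1.

A published insignificant finding has $U\le\sigma(\omega)$ and is no larger than the base finding, which is also insignificant. This is operation 1. If the base finding is significant, a significant entry no larger than it is published. This is either the base finding itself or operation 3. All other published findings are significant, and count as additions.

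A base finding in $(c,c+h]$ is replaced only if two entries lie in that interval. Given $\omega$, this has probability $O(h^2)$, and the probability is at most $k\varphi(0)h$. Since $\mathbb E[k]<\infty$, dominated convergence makes the total mass $o(h)$. $\square$

**Proof of Theorem 4.** Write $\ell=\ell_c$.

*Validity.* Let $g_0$ be the base $t$-curve, on the same scale as $g$. Base findings in $(c,y]$ stay in that interval. Published findings in $(c-h,c]$ come from base findings in that interval. Hence

$$
\int_c^yg_0\le\int_c^yg,\qquad g(c-)\le g_0(c-)\le g_0(c).
$$

It follows that $m=g_0(c)/g(c+)$ lies in $[1-\delta,1]$.

Let $r_0$ be base predictive power at $c$. All but $o(h)$ of the base mass in $(c,c+h]$ is unchanged. Counting its replication failures gives $1-r^+\ge m(1-r_0)$.

Apply Lemma A.1 and (9) to the base literature. They give $r_0=q\,w(\bar z)$, with $q\le1$ and $q\,g_0(c)\ell(v,\bar z)\le g_0(v)$ for $v\ge c$. Integrating over $(c,y]$ shows that $mq\le\kappa^*(\bar z)$. Therefore

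$$
r^+\le1-m+w(\bar z)\min\{m,\kappa^*(\bar z)\}.
$$

The right side is nonincreasing in $m$. Substituting $m=1-\delta$ proves (6).

For (7), put $u=z-c$. Jensen's inequality gives

$$
\int_c^{c+1}\ell(v,z)\,dv=\int_0^1e^{tu-t^2/2}\,dt\ge e^{u/2-1/6}.
$$

Take $y=c+1$ in $\kappa^*$ and use (8), noting that $0.5386\,e^{1/6}<0.637$.

*Sharpness.* Regularity implies $\delta\ge0$. Fix $z^*$ and $\varepsilon\in(0,1)$. Put $q=(1-\varepsilon)\min\{1-\delta,\kappa^*(z^*)\}$ and $q'=1-\delta-q>0$. Take a base literature with effects $z^*$ and $-B$, constant weights, and $t$-curve

$$
g_0(y)=g(c+)\big[q\,\ell(y,z^*)+q'\,\ell(y,-B)\big].
$$

We verify three inequalities for all large $B$.

First, for $y<c$, the function $\ell(y,\cdot)$ is convex and decreasing. Once $(qz^*-q'B)/(1-\delta)\le-b$, Jensen's inequality and regularity give

$$
g_0(y)\ge g(c-)\,\ell(y,-b)\ge g(y).
$$

Second, for $t>0$, regularity gives

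$$
\frac{g_0(c+t)}{g(c+t)}\le qe^{(z^*+b)t}+q'e^{-(B-b)t}.
$$

Choose $\tau>0$ with $qe^{(z^*+b)\tau}<1$. The right side is convex in $t$. It is at most one at $t=0$ and, for large $B$, at $t=\tau$. Hence $g_0\le g$ on $(c,c+\tau]$.

Third, for $y\ge c+\tau$ and large $B$, the definition of $\kappa^*$ and the Mills ratio bound give

$$
\int_c^yg_0\le(1-\varepsilon)\int_c^yg+\frac{g(c+)}{c+B}\le\int_c^yg.
$$

Now drop insignificant findings to match $g$ below $c$, and keep the base findings in $(c,c+\tau]$. Define the mass to be moved and the room available by

$$
F_0(y)=\int_{c+\tau}^yg_0,\qquad
F_1(y)=\int_c^yg-\int_c^{\min(y,c+\tau)}g_0.
$$

Both are continuous and nondecreasing, and $F_0\le F_1$ on $[c+\tau,\infty)$. Replace a base finding at $y>c+\tau$ by one at $\inf\{v:F_1(v)\ge F_0(y)\}$, which lies in $(c,y]$. These replacements fill an initial segment of the available room. Fill the rest by adding significant findings, and give all replacements and additions the effect $B$.

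The resulting literature satisfies Assumption 2, has $t$-curve $g$, and has $r^+\ge q\,w(z^*)+\delta\,w(B)$. Let $B\to\infty$ and $\varepsilon\to0$, and take the supremum over $z^*$. $\square$

**Proof of Theorem 5.** *Part (a).* Let $A_i$ and $B_i$ be the contributions of study $i$ to $S_n$ and $N_n(t)$. Let $\mathbb E_i$ denote expectation given the earlier studies and their replication outcomes. For $y\in(x,x+h]$,

$$
w(z)\varphi(y-z)s(y,z)\le C\,\varphi(y+t-z)s(y+t,z),
$$

because $C_y(t)\le C$ and $s$ is nondecreasing. Integration gives $\mathbb E_i[A_i]\le C\,\mathbb E_i[B_i]$.

The two bins are disjoint, so $A_i+B_i\le L$. The weighted arithmetic–geometric mean inequality gives

$$
(1+\varepsilon)^{A_i/L}(1-C\varepsilon)^{B_i/L}\le1+\frac{\varepsilon}{L}(A_i-CB_i).
$$

Thus $(1+\varepsilon)^{S_n/L}(1-C\varepsilon)^{N_n(t)/L}$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches $1/\alpha$ with probability at most $\alpha$. Taking logarithms proves the claim.

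*Part (b).* The mean of $N_n(t)/(nh)$ tends to $g(x+t)$ by right-continuity. The variance of $N_n(t)$ is at most $L$ times its mean, so $N_n(t)/(nh)\to g(x+t)$ in probability. The same holds at $t=0$. In $U_n$, the coefficient of $N_n(t)$ tends to $C_x(t)$, and the remaining term is $O(\sqrt{nh})$. This gives the limit.

Now suppose that

$$
\Psi(t)=\log\frac{g(x+t)\,\varphi(x)}{g(x)\,\varphi(x+t)}
$$

is convex. By definition, $\kappa_x(z)=\inf_{t\ge0}e^{\Psi(t)-tz}$. The subgradients of $\Psi$ increase with $t$, while $a(t)$ decreases continuously from $+\infty$ to $-\infty$. Hence there is a $t^*>0$ at which $a=a(t^*)$ is a subgradient. The infimum defining $\kappa_x(a)$ is then attained at $t^*$, so

$$
\bar r(x)\ge w(a)\,e^{\Psi(t^*)-t^*a}=C_x(t^*)\,\frac{g(x+t^*)}{g(x)}.
$$

The reverse inequality is (4). $\square$
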